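# On the Work Required by GMRES with Variable Restarts for Nonsymmetric Definite Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a fixed restart length, GMRES can need work proportional to the condition number κ to halve the residual. We ask how much of this work can be saved for nonsymmetric matrices by varying the length. Arithmetic is exact, and a cycle of length $s$ costs on the order of $s^2$ vector operations. The matrices are real, definite and diagonalizable, with eigenvector condition number at most $J$, and κ is measured by the fields of values of the matrix and its inverse.

For real spectra, a schedule with two lengths halves the residual with work $O(\kappa^{4/5}\log^{7/5}(J\kappa))$. A power of κ is also saved for spectra in any sector of half-angle less than π/2, if $\log J$ is at most a small power of κ. On the other hand, we construct systems with real spectrum and $J\le\kappa^3$ on which every restart strategy needs work of order at least $\kappa^{2/3}$, although Chebyshev iteration needs only $O(\sqrt\kappa\log\kappa)$. An adaptive strategy attains the upper bounds without spectral information. For every nonsingular real matrix it also stays within a constant factor of the best worst-case estimate for a fixed length.

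KEY WORDS  Nonsymmetric linear systems  GMRES  Restarting  Computational complexity

## 1. Introduction

Let $A\in\mathbb R^{N\times N}$ be nonsingular, and suppose that the real system

$$Au=b \tag{1.1}$$

is to be solved by restarted GMRES [12]. A cycle of length $s$ replaces the residual $r$ by the shortest vector of the form

$$q(A)r,\qquad \deg q\le s,\quad q(0)=1. \tag{1.2}$$

Short cycles converge slowly, while the cost of a long cycle grows as $s^2$.

Joubert [8] analyzed this tradeoff. For a symmetric positive definite (SPD) matrix with condition number κ, he found that the best fixed length is of order $\kappa^{1/3}$. Even with that length the work is proportional to κ, against $\sqrt\kappa$ for a short recurrence. He also proposed choosing the lengths during the run, and observed that this can be faster than every fixed length he tried. Other rules have followed [2], [18], supported by experiments and heuristic arguments.

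Two questions therefore arise for nonsymmetric matrices. Can the choice of restart times lower the order of the work? If so, can it remove the penalty for restarting altogether? For the definite matrices defined in section 2, we show that the first answer is yes and the second is no. Table 1 gives the results for real spectra.

Table 1. Worst-case work to halve the residual, up to logarithmic factors, for real definite matrices with real spectrum and eigenvector condition number at most $\kappa^3$

| Method | Work |
|---|---|
| GMRES, best fixed length | $\kappa$ |
| GMRES, two lengths (Theorem 4.1) | at most $\kappa^{4/5}$ |
| GMRES, any restart strategy (Theorem 4.3) | at least $\kappa^{2/3}$ |
| Chebyshev iteration | $\kappa^{1/2}$ |

The upper bound uses many cycles of length one, followed by a single long cycle. For a nonnormal matrix the short cycles can behave erratically [5], and we do not try to predict their step lengths. We show instead that, whatever these are, the part of the spectrum which they fail to damp can be handled by a polynomial of low degree. Zhong and Morgan [19] observed that successive cycles tend to complement one another in this way.

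The lower bound rests on a system for which all cycle lengths up to order $\kappa^{1/3}$ give the same iterates. The closest earlier constructions extend the work of Greenbaum, Pták and Strakoš [7]. Vecharynski and Langou [17] prescribe the convergence curve for a sequence of lengths known in advance. Duintjer Tebbens and Meurant [4] give systems on which full and restarted GMRES have the same history. These constructions prescribe fewer than $N$ steps, and do not control definiteness or the conditioning of the eigenvectors. Here both must be controlled, for all strategies at once and for many more than $N$ steps. Lower bounds on matrix–vector products, such as those of [3], also apply to short recurrences, and so do not separate the two kinds of method.

The cost model and the matrix classes are fixed in section 2. Section 3 develops the main approximation theorem, and section 4 contains the upper and lower bounds. Section 5 removes the need to know κ or the eigenvector conditioning. Exact arithmetic is assumed throughout.

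## 2. Definition of restart strategies

As in [8], a cycle of length $s$ is charged

$$s(a_ws+b_w), \tag{2.1}$$

where $a_w,b_w>0$ are fixed. A cycle interrupted after $s$ steps counts as a cycle of length $s$. A *restart strategy* is any way of choosing the successive lengths. It may be adaptive or random, and in the lower bound it may even use complete knowledge of $A$ and $b$.

A *sweep of size $M$* consists of $M^2$ cycles of length one followed by one cycle of length $M$. Its cost is at most $2(a_w+b_w)M^2$.

Let $\psi_s(A)$ be the supremum, over real $r\ne0$, of the factor by which a cycle of length $s$ multiplies $\|r\|$. Joubert's bound [8, (4.2)] on the work to reduce the residual by the factor ζ with fixed length $s$ is

$$W_s(A,\zeta)=s(a_ws+b_w)\max\left\{1,\left\lceil\frac{\log\zeta^{-1}}{-\log\psi_s(A)}\right\rceil\right\}. \tag{2.2}$$

Put $\rho_{min}(A)=\min_{v\neq0}(v,Av)/(v,v)$, and call $A$ *definite* if this is positive. In that case let

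$$\kappa(A)=\frac1{\rho_{min}(A)\,\rho_{min}(A^{-1})}.$$

This is the quantity in the one-step bound $\psi_1(A)^2\le1-1/\kappa(A)$ of [8, Theorem 3.3]. For SPD matrices it is the usual condition number. For diagonalizable $A$, let $J(A)$ be the least condition number of an eigenvector matrix. Then $\|f(A)\|\le J(A)\max_{\sigma(A)}|f|$ for any function $f$ on the spectrum $\sigma(A)$.

For $\kappa\ge2$, $J\ge1$ and $0\le\delta<\pi/2$, let $\mathcal C(\kappa,J,\delta)$ be the class of real, definite, diagonalizable matrices of any order with

$$\kappa(A)\le\kappa,\qquad J(A)\le J,\qquad \sigma(A)\subseteq\{z:|\arg z|\le\delta\}.$$

We write $L=\log(4J\kappa)$. Scaling $A$ does not affect the residuals, so in proving upper bounds we take $\rho_{min}(A^{-1})=1$. Then

$$(v,Av)\ge\|v\|^2/\kappa,\qquad (v,Av)\ge\|Av\|^2, \tag{2.3}$$

and every eigenvalue satisfies $1/\kappa\le|\lambda|\le1$.

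The first and last rows of Table 1 follow from known results. Let $T_s$ denote the Chebyshev polynomial. The reduction factor $1/T_s(\frac{\kappa+1}{\kappa-1})=\exp(-O(s^2/\kappa))$ is attained by an SPD system [6], and later cycles on that system are no faster than the first [16]. Hence every fixed length needs work of order at least κ in the worst case, and $s=1$ attains this order. On $\mathcal C(\kappa,J,0)$, $n$ steps of Chebyshev iteration multiply the residual norm by at most $2Je^{-2n/\sqrt\kappa}$.

Below, $C$ and $c$ denote positive constants which may change from line to line. They are absolute unless stated otherwise. Bounds on work may also depend on $a_w$ and $b_w$.

## 3. Convergence theory for a sweep

Starting from $r^{(0)}$, cycles of length one produce

$$r^{(k+1)}=(I-\alpha_kA)r^{(k)},\qquad \alpha_k=\frac{(r^{(k)},Ar^{(k)})}{\|Ar^{(k)}\|^2}.$$

We may assume that no residual vanishes. For $n$ such cycles, put

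$$P(z)=\prod_{k=0}^{n-1}(1-\alpha_kz),\qquad \tau=\sum_{k=0}^{n-1}\alpha_k. \tag{3.1}$$

The first lemma reduces the analysis of a sweep to a scalar problem.

**Lemma 3.1.** *Let $A\in\mathcal C(\kappa,J,\delta)$ satisfy (2.3). Then every $\alpha_k\ge1$. Moreover, $n$ cycles of length one followed by a cycle of length $M$ at least halve the residual norm if either of the following holds:*

1. *$\tau\ge2\kappa$.*
2. *There is a real polynomial $q$ with $\deg q\le M$, $q(0)=1$ and*

$$|q(z)|\min\{1,|P(z)|\}\le e^{-L} \tag{3.2}$$

*for all $z\in\sigma(A)$.*

*Proof* By (2.3), $\alpha_k\ge1$ and

$$\|r^{(k+1)}\|^2=\|r^{(k)}\|^2-\alpha_k(r^{(k)},Ar^{(k)})\le e^{-\alpha_k/\kappa}\|r^{(k)}\|^2.$$

This settles the first case. For the second, let Π be the spectral projector for the eigenvalues at which $|P|\ge1$. Then

$$q(A)r^{(n)}=q(A)\Pi\, r^{(n)}+q(A)P(A)(I-\Pi)\,r^{(0)}.$$

Both matrices on the right have norm at most $Je^{-L}\le1/4$, and $\|r^{(n)}\|\le\|r^{(0)}\|$. The long cycle does at least as well as $q$. ■

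Thus $q$ must be small where $|P|\ge1$, but may be large where $P$ is small. We will first construct a logarithmic potential with this behavior. The next lemma converts it into a polynomial by the standard device of dividing a measure into pieces of unit mass; see, e.g., [15].

**Lemma 3.2.** *Let ν be continuously differentiable on $(0,\infty)$, with $\nu(0+)=0$, $\nu(\infty)=\infty$ and $0<\theta\nu'(\theta)\le3\nu(\theta)$. Suppose that $Z=\int_0^\infty\log(1+1/\theta)\,d\nu(\theta)$ is finite. Then there is a real polynomial $q$ with $q(0)=1$, $\deg q\le3Z+1$ and*

$$\log|q(\lambda)|\le\int_0^\infty\log|1-\lambda/\theta|\,d\nu(\theta)+C\log(2+Z),\qquad0<\lambda\le1.$$

*Proof* Define $\xi_0=0$ and $\nu(\xi_j)=j$ for $j\ge1$. Let $S=\sum_{\xi_j>2}1/\xi_j$, and set

$$q(\lambda)=(1-\lambda)^{\lceil2S\rceil}\prod_{0<\xi_j\le2}(1-\lambda/\xi_j).$$

Its degree is at most

$$1+2\sum_{j\ge1}\min\{1,1/\xi_j\}\le1+2\int\min\{1,1/\theta\}\,d\nu\le1+3Z.$$

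Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we have $|q(\lambda)|\le\prod_{j\ge1}|1-\lambda/\xi_j|$.

Let $\xi_i\le\lambda<\xi_{i+1}$. The function $\theta\mapsto\log|1-\lambda/\theta|$ decreases below λ and increases above λ. Its value at $\xi_j$ is therefore at most its ν-integral over $[\xi_{j-1},\xi_j]$ if $j\le i$, and at most its ν-integral over $[\xi_j,\xi_{j+1}]$ if $j>i$. Only the interval $[\xi_i,\xi_{i+1}]$ is left out, so it remains to bound

$$\int_{\xi_i}^{\xi_{i+1}}\log\frac{\theta}{|\theta-\lambda|}\,d\nu(\theta).$$

Put $H=2+\nu(2)\le2+3Z$. The part with $|\theta-\lambda|\ge\lambda/H$ contributes at most $\log(1+H)$. On the remaining part, $\theta\le2\lambda$ and $\nu'(\theta)\le6H/\lambda$, so it contributes at most $12(1+\log2H)$. ■

The next two lemmas supply a smooth majorant for each factor of $P$, and a class of potentials to which Lemma 3.2 applies. Let $\omega=e^{2\pi i/3}$, and define the real linear functional

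$$\ell(z)=\operatorname{Re}z+\frac{\operatorname{Im}z}{\sqrt3}=\frac2{\sqrt3}\,|z|\sin\left(\frac{2\pi}3-\arg z\right).$$

For $w>0$, write $\Delta(w)=|1+w\omega|^2=1-w+w^2\ge3/4$.

**Lemma 3.3.** *For $y>0$, let $w=(2y/3)^{2/3}$ and $K(y)=-y/(1+w\omega)$. There is a constant $c_0\in(0,0.01]$ such that*

$$\log|1-y|\le0.99\,\ell(K(y))-c_0|K(y)|\qquad\text{for all }y>0.$$

*Proof* We have $\ell(K(y))=y\,h(w)$, where $h(w)=(w-1)/\Delta(w)$. The quotient $(0.99\,yh-\log|1-y|)/|K|$ tends to $0.01$, $+\infty$ and $0.99$ as $y$ tends to $0$, $1$ and $\infty$, respectively. By continuity it suffices to prove $\log|1-y|<0.99\,yh$.

The function $h$ increases from $-1$ on $[0,2]$ and decreases thereafter. The function $\log(y-1)/y$ increases on $[2,3]$. It is also less than $0.28$ for all $y>1$, because the maximum of $\log(y-1)-0.28y$ is $-\log0.28-1.28<0$. The following cases cover all $y$.

- If $y\le5/4$, then $\log|1-y|\le-y$ and $h\ge-1$.
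- If $5/4\le y\le3/2$, then $\log|1-y|\le-\log2$, while $w>0.88$ gives $yh>-0.24$.
- If $3/2\le y\le2$, then $\log|1-y|\le0\le yh$, and one inequality is strict.
- If $2\le y\le5/2$, then $h>h(1.21)>0.167$ and $\log(y-1)/y<0.163$.
- If $5/2\le y\le3$, then $h>h(1.4)>0.25$ and $\log(y-1)/y<0.24$.
- If $y\ge3$ and $w\le3$, then $w>3/2$. Hence $h\ge2/7$ and $0.99h>0.28$.
- If $w\ge3$, put $s=\sqrt w$. Then $yh=\frac32s(1-1/\Delta)\ge\frac97s$, so $0.99yh>1.27s$. Also $\log(y-1)<\log\frac32+3\log s$. The difference $\log\frac32+3\log s-1.27s$ is largest at $s=3/1.27$, where it is less than $-0.01$. ■

From now on, powers take their principal values, and values on the negative real axis are limits from above.

**Lemma 3.4.** *Let $g$ be holomorphic on $\mathbb C\setminus(-\infty,0]$ and positive on $(0,\infty)$, with $\operatorname{Im}g\ge0$ in the upper half-plane. Put $\Psi(t)=t^{1/4}g(t^{2/3})$, and suppose that $|\Psi(t)|/|t|^{4/7}$ is bounded. Then $\nu(\lambda)=\pi^{-1}\operatorname{Im}\Psi(-\lambda)$ satisfies the hypotheses of Lemma 3.2 with $Z=\Psi(1)$, and*

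$$\operatorname{Re}\Psi(-\lambda)=\int_0^\infty\log|1-\lambda/\theta|\,d\nu(\theta),\qquad\lambda>0.$$

*Proof* A function with the stated properties of $g$ has the Nevanlinna representation

$$g(u)=g_0+g_1u+\int_{(0,\infty)}\frac{u}{u+\xi}\,dm(\xi),$$

where $g_0,g_1\ge0$ and $m$ is a positive measure [14, Chapter 6]. The bound on Ψ forces $g_0=g_1=0$. With $w=\lambda^{2/3}/\xi$, the integrand contributes to $\operatorname{Im}\Psi(-\lambda)$ the amount

$$\lambda^{1/4}\operatorname{Im}\frac{e^{i\pi/4}w\omega}{1+w\omega}=\frac{\xi^{3/8}}{\sqrt2}\,\frac{w^{11/8}(w+\beta)}{\Delta(w)},\qquad\beta=\frac{\sqrt3-1}2.$$

The derivative of its logarithm with respect to $\log w$ is

$$\frac38-\frac\beta{w+\beta}-\frac{w-2}{\Delta(w)}. \tag{3.3}$$

This is less than 4. It is also positive:

- For $w\le1$, we have $(2-w)/\Delta\ge1$.
- For $1\le w\le2$, we have $\beta/(w+\beta)<0.27$.
- For $w\ge2$, both subtracted terms are less than $1/6$.

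It follows that $0<\lambda\nu'(\lambda)\le3\nu(\lambda)$. Each contribution grows like $\lambda^{1/4}$, so $\nu(\infty)=\infty$. The bound on Ψ gives $\nu(0+)=0$.

Finally, apply Cauchy's formula to $\Psi(t)/t$ on the slit plane, and integrate by parts. The bound on Ψ removes all terms at zero and infinity, leaving

$$\Psi(t)=\int_0^\infty\frac{t\,\nu(\theta)}{\theta(\theta+t)}\,d\theta=\int_0^\infty\log(1+t/\theta)\,d\nu(\theta).$$

Since $\nu'$ is continuous, the real part of this identity extends to the negative axis. ■

We can now solve the scalar problem on an interval.

**Theorem 3.1.** *Let $n\ge1$, and let $P$ and τ be given by (3.1) for arbitrary numbers $\alpha_k\ge1$ with $\tau\le2\kappa$. There is a real polynomial $q$ with $q(0)=1$ and*

$$\deg q\le CL^{7/4}\kappa\,n^{-3/4}$$

*which satisfies (3.2) on $[1/\kappa,1]$.*

*Proof* For a number $B\ge3$ to be chosen, define

$$\Phi(t)=\sum_{k=0}^{n-1}\frac{\alpha_kt}{1+(2\alpha_kt/3)^{2/3}}+B(\kappa t)^{4/7},\qquad\Psi(t)=\frac{B^{7/4}\kappa t}{4\,\Phi(t)^{3/4}}.$$

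Here $\Phi(t)=tf(t^{2/3})$, where

$$f(u)=\sum_k\frac{\alpha_k}{1+(2\alpha_k/3)^{2/3}u}+B\kappa^{4/7}u^{-9/14}.$$

The function $f$ is positive on $(0,\infty)$ and maps the upper half-plane into the lower one. Hence $\Psi(t)=t^{1/4}g(t^{2/3})$, where $g=\frac14B^{7/4}\kappa f^{-3/4}$ has the properties required in Lemma 3.4.

For $0\le\arg t\le\pi$, all terms of $f(t^{2/3})$ have arguments in $[-2\pi/3,0]$. Projecting on the bisector of this sector gives $|\Phi(t)|\ge\frac12B|\kappa t|^{4/7}$. Consequently

$$|\Psi(t)|\le B|\kappa t|^{4/7},\qquad|\Psi(t)|\le|\Phi(t)|, \tag{3.4}$$

and the same holds in the lower half-plane by symmetry. Each term of the sum in $\Phi(1)$ is at least $1/2$, so

$$\Psi(1)\le B^{7/4}\kappa\,n^{-3/4}. \tag{3.5}$$

Lemmas 3.4 and 3.2 now give a real polynomial $q$, with $q(0)=1$ and degree at most $3\Psi(1)+1$, such that

$$\log|q(\lambda)|\le\operatorname{Re}\Psi(-\lambda)+C(L+\log B),\qquad0<\lambda\le1. \tag{3.6}$$

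Fix $\lambda\in[1/\kappa,1]$, and write Φ and Ψ for the values at $-\lambda$. The terms of Φ are the numbers $K(\alpha_k\lambda)$ and one number of argument $4\pi/7$. Thus $\arg\Phi=2\pi/3+x$ with $|x|<\pi/3$. Also

$$|\Phi|\le\frac2{\sqrt3}\tau\lambda+B(\kappa\lambda)^{4/7}\le2B\kappa\lambda.$$

From the definition of Ψ we obtain

$$\operatorname{Re}\Psi=|\Psi|\sin(3x/4),\qquad|\Psi|\ge B/8. \tag{3.7}$$

Sum Lemma 3.3 over $y=\alpha_k\lambda$. Since $\ell(z)>|z|/3$ when $\arg z=4\pi/7$, the last term of Φ can be included as well. The triangle inequality then gives

$$\log|P(\lambda)|\le0.99\,\ell(\Phi)-c_0|\Phi|=-|\Phi|(a\sin x+c_0),\qquad a=\frac{1.98}{\sqrt3}. \tag{3.8}$$

Let $\chi=\sin(3x/4)/(a\sin x)$, extended by continuity at $x=0$. Then $1/2\le\chi\le1$. By (3.4), $\vartheta=\chi|\Psi|/|\Phi|$ lies in $(0,1]$, so $\min\{0,\log|P|\}\le\vartheta\log|P|$. Combining (3.7) and (3.8),

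$$\operatorname{Re}\Psi+\min\{0,\log|P(\lambda)|\}\le-\chi c_0|\Psi|\le-c_0B/16.$$

Take $B$ to be a sufficiently large absolute multiple of $L$. Then (3.6) gives (3.2). The degree bound follows from (3.5) and $n\le\tau\le2\kappa$. ■

## 4. Computational complexity of restarted solution

### 4.1. The case of a real spectrum

**Theorem 4.1.** *There is an absolute constant $C$ with the following property. If $A\in\mathcal C(\kappa,J,0)$ and $M^2\ge C\kappa^{4/5}L^{7/5}$, then a sweep of size $M$ at least halves the norm of any real residual. Hence the residual can be reduced by any factor $\zeta\le1/2$ with work*

$$O\big(\kappa^{4/5}L^{7/5}\log\zeta^{-1}\big).$$

*Proof* Apply Lemma 3.1 with $n=M^2$. If $\tau<2\kappa$, Theorem 3.1 supplies a polynomial of degree at most $CL^{7/4}\kappa M^{-3/2}$. This is at most $M$ under the stated condition. ■

An example is the model problem of [8], the central difference discretization of $-u_{xx}-u_{yy}+Du_x$ on the unit square with mesh width $h$. Suppose $0\le Dh\le1$, and scale the matrix by $h^2$. Its symmetric part $A_H$ is the five-point Laplacian, so $\rho_{min}(A)\ge ch^2$ and $\|A_Hv\|^2\le8(v,Av)$. Its skew part $A_N$ satisfies $\|A_Nv\|^2\le(v,Av)$. Thus $\kappa(A)=O(h^{-2})$. A diagonal similarity of condition number at most $e^D$ makes $A$ symmetric. The work per halving is therefore

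$$O\big(h^{-8/5}(D+\log h^{-1})^{7/5}\big).$$

### 4.2. The case of a spectrum within a sector

For complex spectra we use a cruder construction, which treats one spectral scale at a time. Products of this kind are familiar for clustered spectra; see, e.g., [9]. Here the clusters are created by the short cycles.

**Theorem 4.2.** *For each $\delta<\pi/2$ there are $\epsilon>0$ and $\kappa_0$ with the following property. Let $A\in\mathcal C(\kappa,J,\delta)$, with $\kappa\ge\kappa_0$ and $L\le\kappa^\epsilon$. If $M^2\ge\kappa^{1-\epsilon}$, then a sweep of size $M$ at least halves the norm of any real residual.*

*Proof* Constants in this proof depend on δ. By Lemma 3.1 we may assume $n=M^2\le\tau\le2\kappa$, and must construct $q$. Put $\gamma=\cos\delta$, $\eta=\gamma^2/4$, $a_i=\gamma2^i$ and $I=\lfloor\log_2\kappa\rfloor$. The spectrum is covered by the sets

$$\Omega_i=\{z:|\arg z|\le\delta,\ 2^{-i-1}\le|z|\le2^{-i}\},\qquad0\le i\le I.$$

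For $z\in\Omega_i$ and $\alpha>0$, the inequality $|1-\alpha z|^2\le1-2\gamma\alpha|z|+\alpha^2|z|^2$ gives

$$\log|1-\alpha z|\le\begin{cases}-\eta\alpha/a_i,&\alpha\le a_i,\\ \log(1+\alpha/a_i),&\alpha>a_i.\end{cases} \tag{4.1}$$

We first show that $P$ is very small on all but a few of these sets. Let

$$X_i=\sum_{\alpha_k\le a_i}\alpha_k,\qquad Y_i=\sum_{\alpha_k>a_i}\sqrt{\alpha_ka_i},\qquad F_i=X_i+Y_i.$$

The sequence $F_i$ is nondecreasing, with $F_{-1}\ge cn$ and $F_I\le2\kappa$. Moreover,

$$F_{i-1}\le X_i+Y_i/\sqrt2\le F_i-Y_i/4.$$

Call $i$ *exceptional* if $Y_i>\eta F_i/4$. For such an index $F_{i-1}\le(1-\eta/16)F_i$, so there are at most $C\log(4\kappa/n)$ of them. For any other index, (4.1) and $\log(1+x)\le\sqrt x$ give

$$\log|P(z)|\le\frac{Y_i-\eta X_i}{a_i}\le-\frac{\eta F_i}{2a_i}\le-cn2^{-i},\qquad z\in\Omega_i. \tag{4.2}$$

Next we treat the sets nearest the origin. Put $p=\lceil68/\eta\rceil$, $\beta=1-1/p$ and $i_0=I-\lfloor I/4\rfloor$. For large κ we have $i_0\ge p$. Define

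$$q_0(z)=\prod_{j=i_0-p}^I(1-a_jz)^{\lceil d_j\rceil},\qquad d_j=L\,2^{\beta(I-j)}.$$

On $\Omega_i$ with $i\ge i_0$, (4.1) and $\log(1+2^l)\le2l$ give

$$\log|q_0|\le-\eta d_i\sum_{l=0}^p2^{-l/p}+4d_i\sum_{l\ge1}l\,2^{-l/2}\le(-34+33)d_i\le-L.$$

Summing geometric series gives a number $E_0$, with $L\le E_0\le CL\kappa^{\beta/4}$, for which the following holds with $l=0$:

$$\deg q_l\le E_l,\qquad\log|q_l|\le E_l\,(i_l-i)\quad\text{on }\Omega_i\text{ for }i<i_l. \tag{4.3}$$

Now let $i_1>\dots>i_h$ be the exceptional indices less than $i_0$. Given $q_l$, put $g_l=i_l-i_{l+1}$ and

$$q_{l+1}(z)=q_l(z)\,(1-a_{i_{l+1}}z)^{\lceil(E_lg_l+L)/\eta\rceil}.$$

By (4.1), $|q_{l+1}|\le e^{-L}$ on $\Omega_{i_{l+1}}$. The new factor has modulus at most one on every $\Omega_i$ with $i\ge i_{l+1}$. Its degree is at most $3E_lg_l/\eta$, so (4.3) persists with $E_{l+1}=8g_lE_l/\eta$.

Take $q=q_h$, and let $\sigma=(1-\beta)/8$. Since $8g/\eta\le C2^{\sigma g}$ and $\sum g_l\le I$,

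$$E_h\le E_0\,C^h2^{\sigma I}\le CL\kappa^{1/4-\sigma}(4\kappa/n)^C\le C\kappa^{1/4-\sigma+C\epsilon}.$$

We have $|q|\le e^{-L}$ on $\Omega_i$ whenever $i\ge i_0$ or $i$ is exceptional. On each remaining set, $\log|q|\le IE_h$, while (4.2) gives $\log|P|\le-c\kappa^{1/4-\epsilon}$. If ε is small compared with σ and κ is large, then (3.2) holds on every $\Omega_i$, and $\deg q\le\kappa^{1/4}\le M$. ■

Some restriction on the angle is needed. Any real normal matrix with spectrum in the disc $|z-\frac12|\le\frac12-\frac1\kappa$ satisfies (2.3). On that disc, a polynomial of degree $n$ with value one at the origin has maximum modulus at least $(1-2/\kappa)^n$ [8, (3.2)].

### 4.3. A lower bound for all strategies

We will construct a system on which restarted GMRES follows one periodic Richardson iteration, wherever the restarts are placed. The step lengths come from the zeros of a Chebyshev polynomial, in a dyadic ordering of the type introduced by Lebedev and Finogenov [10]; see also [1]. We include the short estimate that is needed.

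Let $M=2^p\ge2$ and $\hat x=\cos(\pi/(4M))$, so that $T_M(\hat x)=1/\sqrt2$. Let $x_0,\dots,x_{M-1}$ be the zeros of $T_M$, all of which are less than $\hat x$. In this subsection, put

$$\alpha_k=\frac2{\hat x-x_k}>1,\qquad P(\lambda)=\prod_{k=0}^{M-1}(1-\alpha_k\lambda)=\sqrt2\,T_M(\hat x-2\lambda).$$

Then

$$\tau=\sum_{k=0}^{M-1}\alpha_k=-P'(0)=\frac{2M}{\sin(\pi/(4M))}\le4M^2. \tag{4.4}$$

Write $P_k(\lambda)=\prod_{0\le j<k}(1-\alpha_j\lambda)$ and $S_k(\lambda)=\prod_{k<j<M}(1-\alpha_j\lambda)$.

**Lemma 4.1.** *The zeros can be ordered so that $|P_k(\lambda)|\le3M^2$ and $|S_k(\lambda)|\le3M^2$ whenever $0\le k<M$ and $\hat x-2\lambda\in[-1,1]$.*

*Proof* For $l\le p$, the level sets of $T_{2^l}$ divide the zeros into classes of size $2^l$. Since $T_{2n}=2T_n^2-1$, each class at level $l+1$ is the union of two classes at level $l$ with opposite values. Order the zeros so that every class is consecutive.

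Fix $k$, and put $c_l=T_{2^l}(x_k)$ and $x=\hat x-2\lambda$. The zeros other than $x_k$ are partitioned by the classes $T_{2^l}=-c_l$, $0\le l<p$. Each of these lies entirely before or entirely after $x_k$. The product of $1-\alpha_j\lambda$ over such a class is

$$\frac{T_{2^l}(x)+c_l}{D_l},\qquad D_l=T_{2^l}(\hat x)+c_l\in(0,2].$$

Its modulus is at most $2/D_l$, and $2/D_l\ge1$. Hence $|P_k|$ and $|S_k|$ are at most $\prod_l(2/D_l)$. Repeated factoring of a difference of squares gives

$$T_M(\hat x)-T_M(x_k)=(\hat x-x_k)\prod_l2D_l.$$

Therefore $\prod_l(2/D_l)=\sqrt2(\hat x-x_k)M^2\le3M^2$. ■

**Theorem 4.3.** *Let $m\ge1$ be a power of two, and let $\kappa\ge3072\,m^3$. There are a matrix $A\in\mathcal C(\kappa,\kappa^3,0)$ and real vectors $r^{(0)},r^{(1)},\dots$ such that:*

1. *For every $k\ge0$ and $s\le m$, a cycle of length $s$ started at $r^{(k)}$ ends at $r^{(k+s)}$.*
2. *If $\|r^{(k)}\|\le\frac12\|r^{(0)}\|$, then $k\ge\kappa/(150m)$.*

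*Consequently, for every $\kappa\ge3072$ there is a system with matrix in $\mathcal C(\kappa,\kappa^3,0)$, together with an initial guess, for which every restart strategy needs work at least $a_w\kappa^{2/3}/900$ to halve the residual norm.*

*Proof* Let $M=2m$, order the $\alpha_k$ as in Lemma 4.1, and extend them with period $M$. Put $\mu=8/\kappa$ and $\varepsilon=\mu\tau$. By (4.4),

$$\varepsilon\le32M^2/\kappa,\qquad M\varepsilon\le1/12. \tag{4.5}$$

Define $b_0=1$, $b_{k+1}=(1-\mu\alpha_k)b_k$ and $\rho=b_M$. Then $1-\varepsilon\le\rho<1$ and $b_{k+M}=\rho b_k$.

*Construction.* We choose a basis $v_0,\dots,v_{M-1}$ of $\mathbb R^M$, extended by $v_{k+M}=-v_k$, by prescribing its Gram matrix. The off-diagonal entries are determined by

$$(v_j,v_k)=\begin{cases}-\frac\mu2\sqrt{\alpha_j\alpha_k},&0<|j-k|<m,\\0,&|j-k|=m.\end{cases} \tag{4.6}$$

Since $M=2m$, this assigns exactly one value to each entry, and the assignment is symmetric. The diagonal entries are then determined by

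$$2\rho\|v_k\|^2=(1+\rho)\frac{b_{k+1}}{b_k}+2\sum_{j=k+1}^{k+M-1}\sqrt{\frac{\alpha_j}{\alpha_k}}\;\frac{b_j}{b_k}\,(v_j,v_k). \tag{4.7}$$

The right side has period $M$ in $k$, and its last term has modulus at most ε. The diagonal entries therefore lie in $[1-2\varepsilon,1+2\varepsilon]$. The off-diagonal part has Frobenius norm at most $\varepsilon/2$. Thus the prescribed matrix has its eigenvalues in $[1/2,2]$, and the basis exists.

Embed $\mathbb R^M$ in $\mathbb R^{M+1}$, and let $e$ be a unit vector orthogonal to it. Define

$$f_k=\sqrt{2\mu\alpha_k}\;b_kv_k,\qquad y_k=\frac1{1+\rho}\sum_{j=k}^{k+M-1}f_j,\qquad r^{(k)}=b_ke+y_k.$$

Then $f_{k+M}=-\rho f_k$, $y_{k+M}=-\rho y_k$ and $y_k-y_{k+1}=f_k$. In particular, $y_0,\dots,y_{M-1}$ is a basis of $\mathbb R^M$. Define $A$ by

$$Ae=\mu e,\qquad Ay_k=f_k/\alpha_k\quad(0\le k<M).$$

The second relation extends to all $k\ge0$, and so $r^{(k+1)}=(I-\alpha_kA)r^{(k)}$.

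*The iterates.* Let $d_k=r^{(k)}-r^{(k+1)}=\mu\alpha_kb_ke+f_k$. Equation (4.6) says that

$$(d_j,d_k)=0\qquad\text{for }0<|j-k|<m.$$

Equation (4.7), multiplied by $\mu\alpha_kb_k^2/(1+\rho)$, says that $(r^{(k+1)},d_k)=0$.

The vectors $d_k,\dots,d_{k+s-1}$ span the same space as $Ar^{(k)},\dots,A^sr^{(k)}$, and this space contains $r^{(k)}-r^{(k+s)}$. If $s\le m$ and $k\le j<k+s$, then

$$r^{(k+s)}=r^{(j+1)}-\sum_{j<i<k+s}d_i$$

is orthogonal to $d_j$. Hence $r^{(k+s)}$ is the minimal residual, which proves part 1.

Since the Gram matrix has norm at most 2,

$$\|y_k\|^2\le4\varepsilon/(1+\rho)^2\le2\varepsilon. \tag{4.8}$$

Thus $\|r^{(0)}\|\le1+\varepsilon$, while $\|r^{(k)}\|\ge b_k\ge1-\varepsilon(k/M+1)$. As $\varepsilon\le1/24$, halving the norm requires $\varepsilon k/M\ge7/16$. Part 2 now follows from (4.5).

*Definiteness.* For $0\le j,k<M$ we have

$$(1+\rho)y_j=\sum_{j\le i<M}f_i-\rho\sum_{0\le i<j}f_i.$$

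Here $\|f_k\|^2/(2\mu\alpha_k)$ lies in $[1-4\varepsilon,1+2\varepsilon]$, and $|(f_i,f_k)|\le\mu^2\alpha_i\alpha_k$ for $i\ne k$. Therefore

$$|(y_j,Ay_k)-\mu\sigma_{jk}|\le6\mu\varepsilon,\qquad\sigma_{jk}=\begin{cases}1,&j\le k,\\-1,&j>k.\end{cases}$$

The symmetric part of the matrix $(\sigma_{jk})$ is the identity. For $y=\sum_{k<M}t_ky_k$ with $t\in\mathbb R^M$, this fact, (4.5), (4.8) and the bound on the Gram matrix give

$$(y,Ay)\ge\frac\mu2\|t\|^2,\qquad\|Ay\|^2\le4\mu\|t\|^2,\qquad\|y\|^2\le2M\varepsilon\|t\|^2. \tag{4.9}$$

Hence $(y,Ay)\ge\mu\|y\|^2$ and $(y,Ay)\ge\|Ay\|^2/8$. Both inequalities also hold for $e$, and the two invariant subspaces are orthogonal. So $A$ is definite and $\kappa(A)\le8/\mu=\kappa$.

*Eigenvalues and eigenvectors.* We have $y_k=P_k(A)y_0$ for $k<M$, and $P(A)y_0=-\rho y_0$. The eigenvalues $\lambda_1,\dots,\lambda_M$ of $A$ on $\mathbb R^M$ are therefore the zeros of $P+\rho$. They correspond to the solutions of $T_M(x)=-\rho/\sqrt2$, which are simple and lie in $(-1,1)$. The spectrum is thus real, and it is positive by definiteness. Writing $x=\cos\phi$, we also find

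$$|P'(\lambda_i)|=2\sqrt2\,M\,|\sin M\phi|/\sin\phi\ge2M.$$

Let $z_i$ be the component of $y_0$ in the eigenspace of $\lambda_i$. Lagrange interpolation and the telescoping identity

$$\frac{P(z)-P(\lambda)}{z-\lambda}=-\sum_{k=0}^{M-1}\alpha_kP_k(z)S_k(\lambda)$$

give

$$y_k=\sum_iP_k(\lambda_i)z_i,\qquad z_i=-\frac1{P'(\lambda_i)}\sum_k\alpha_kS_k(\lambda_i)y_k.$$

By Lemma 4.1 and (4.4), these two changes of basis have Frobenius norms at most $3M^3$ and $6M^{7/2}$. The first two inequalities of (4.9) imply $\|y\|\ge\sqrt\mu\,\|t\|/4$. With the third, this shows that the basis $\{y_k\}$ has condition number at most $4\sqrt{2M\tau}\le12M^{3/2}$. The basis $\{z_i\}$ therefore has condition number at most $216M^8$. Adjoining a suitable multiple of $e$, we obtain $J(A)\le216M^8\le\kappa^3$.

*The work.* Given $\kappa\ge3072$, take the largest admissible $m$, so that $m>\kappa^{1/3}/30$. Take $b=r^{(0)}$ and the initial guess zero. A strategy which uses a cycle longer than $m$ pays at least $a_wm^2$ for that cycle. Any other strategy needs at least $\kappa/(150m)\ge m^2$ iterations, by parts 1 and 2, and each costs at least $a_w$. ■

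The example can be given any larger order by adjoining an identity block. It also applies to truncated Orthomin with fewer than $m$ retained directions. Indeed, any $m$ consecutive vectors $Ar^{(k)}$ are already orthogonal, so that method produces the same residuals.

The iteration count in part 2 is sharp up to a logarithm, and a fixed length attains it.

**Theorem 4.4.** *If $A\in\mathcal C(\kappa,J,0)$ and $1\le m\le\sqrt\kappa$, then GMRES with fixed length $m$ halves the norm of any real residual within $C\kappa L/m$ iterations.*

*Proof* By (2.3), $\|I-A\|^2\le1-1/\kappa$. Let $k=\lfloor m^2/(6L)\rfloor$. If $k=0$, then $m<6L$, and the bound $\psi_m(A)\le e^{-m/(2\kappa)}$ suffices.

Otherwise, there is a polynomial of degree at most $m$ which differs from $x^k$ by at most $2e^{-m^2/(2k)}$ on $[-1,1]$ [13, Theorem 3.3]. Add a constant to make its value one at $x=1$, which at most doubles the error. Substituting $x=I-A$ gives

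$$\psi_m(A)\le e^{-k/(2\kappa)}+4Je^{-3L}\le1-\frac k{4\kappa}.$$

So $\lceil4\kappa/k\rceil$ cycles suffice. ■

Suppose, then, that storage limits the cycle length to $m\le c\kappa^{1/3}$. On $\mathcal C(\kappa,\kappa^3,0)$, no strategy improves the worst-case number of iterations of GMRES($m$) by more than a factor $O(\log\kappa)$. Any larger saving must come from the cost of orthogonalization.

## 5. An adaptive choice of the sweep size

The sweep sizes in section 4 depend on κ and $J$, which are seldom known. For matrices outside $\mathcal C(\kappa,J,\delta)$, a quite different length may be needed merely to avoid stagnation. Both difficulties can be met with Joubert's measure of efficiency [8, section 5], the logarithmic reduction of the residual per unit of work. We combine it with geometrically increasing budgets, a device familiar from universal restart schedules [11].

Assign to a sweep of size $2^j$ the *nominal work* $4^j$ and the *efficiency*

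$$4^{-j}\log\big(\|r^{(old)}\|/\|r^{(new)}\|\big).$$

The following procedure is run until the residual norm is at most $\zeta\|r^{(0)}\|$.

**GMRES with adaptive sweeps**

1. Set $i=0$.
2. For $j=0,\dots,i$, perform a sweep of size $2^j$ and record its efficiency as $e_j$.
3. Choose $j\le i$ with $e_j$ largest. Perform a sweep of size $2^j$, and overwrite $e_j$ by its efficiency. Repeat until the nominal work spent in this step is at least $4^i$.
4. Increase $i$ by one and return to step 2.

Each sweep starts from the latest iterate, so this is a restart strategy in the sense of section 2.

**Theorem 5.1.** *Let $0<\zeta\le1/2$. For any real initial residual, the total work $W$ of this procedure satisfies the following bounds.*

1. *For every nonsingular real $A$, $\ W\le160(1+b_w/a_w)\min_sW_s(A,\zeta)$.*
2. *For $A\in\mathcal C(\kappa,J,0)$, $\ W=O(\kappa^{4/5}L^{7/5}\log\zeta^{-1})$.*
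3. *Under the hypotheses on $A$, κ and $L$ in Theorem 4.2, $\ W=O(\kappa^{1-\epsilon}\log\zeta^{-1})$.*

*Proof* Suppose that every sweep of size $2^l$ has efficiency at least $e_*>0$, and consider a stage $i\ge l$. Match each sweep performed in step 3 with the preceding sweep of the same size. Distinct sweeps have distinct partners.

When a sweep was chosen, its partner's efficiency was the largest on record. It was therefore at least $e_l\ge e_*$. The partners belong to the same stage and have total nominal work at least $4^i$. Since no sweep increases the residual norm, the stage lowers its logarithm by at least $4^ie_*$.

The procedure thus stops by the end of the first stage $i\ge l$ with $4^ie_*\ge\log\zeta^{-1}$. Stage $i$ has nominal work at most $\frac{10}3\,4^i$, so the total nominal work is at most

$$20\max\{4^l,\ e_*^{-1}\log\zeta^{-1}\}.$$

The actual work is at most $2(a_w+b_w)$ times this.

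For part 1, take any $s$ with $\psi_s(A)<1$. Choose $l$ with $s\le2^l<2s$, and put $e_*=-4^{-l}\log\psi_s(A)$, the value $+\infty$ being allowed. For parts 2 and 3, take the least $l$ for which Theorem 4.1 or Theorem 4.2 applies to $M=2^l$, and put $e_*=4^{-l}\log2$. ■

The comparison in part 1 is with the worst-case estimate (2.2). A fixed length may do much better than that estimate for a particular initial residual.

## 6. Conclusions

Consider real definite matrices with real spectrum and eigenvector condition number at most $\kappa^3$. Up to logarithms, the least worst-case work with which restarted GMRES can halve the residual lies between $\kappa^{2/3}$ and $\kappa^{4/5}$. Varying the restart length therefore saves a power of κ over every fixed length, but every strategy loses a power of κ to Chebyshev iteration. A saving persists for spectra in a sector of half-angle less than π/2, and it can be obtained without knowledge of the spectrum.

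The exact exponent has not been determined. The bounds of sections 4.1 and 4.2 require an eigenvector basis of controlled condition, and it remains open whether a sectorial field of values alone is enough for a saving. The results are asymptotic, and their constants have not been optimized. The effect of rounding errors, and the performance of sweeps on problems of practical size, have not been studied here.
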